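# Limitations on Fast Logical Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical inductor is an online learner that assigns probabilities to mathematical sentences so that no polynomial-time trader can profit from them without bound. Garrabrant et al. (2016) proved that logical inductors exist and left their running time open. We show that, over the canonical deductive process for Peano arithmetic, every logical inductor needs time $2^{\Omega(n)}$ on every large day $n$. This bound is unconditional, and improving it would prove $\mathsf P\ne\mathsf{NP}$. Over polynomial-time deductive processes we characterize the cost: it is that of finding fixed points of maps computed with a SAT oracle. In particular, a quasi-polynomial-time inductor would imply $\mathsf{EXP}^{\mathsf{NP}}=\mathsf{EXP}$. For inductors that also read a data stream, quasi-polynomial time is possible if and only if SAT has a quasi-polynomial-time algorithm. The lower bounds apply to the original definition, and the upper bounds assume that traders use numbers of at most exponential size. The main step is to show that an inductor's confident claims are eventually correct, so that a trader who trusts them can bet against its other prices at no risk.

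## 1 Introduction

A learner often has to estimate how likely a statement is long before it can prove or refute it. Logical induction (Garrabrant et al., 2016) models this as an online learning problem. Each day the learner posts prices for sentences, and a deductive process reveals some theorems. The only requirement is that no efficient trader can exploit the prices. Calibration, coherence in the limit and several forms of self-knowledge follow from this requirement.

Garrabrant et al. give a computable learner that meets the requirement. They do not analyze its running time, and their Section 5.5 leaves questions of running time open. One might hope for a fast learner, since its opponents run in polynomial time and it is free to converge slowly. We determine how far this hope is justified. We begin with the definitions.

**Definition 1.1 (Deductive process).** A *deductive process* is a computable sequence $D_1\subseteq D_2\subseteq\cdots$ of finite sets of theorems of Peano arithmetic (PA). It is *complete* if every theorem follows propositionally from some $D_n$. A *world* $W$ assigns values in $\{0,1\}$ to sentences, respecting the Boolean connectives. It is *plausible on day $n$* if it satisfies $D_n$.

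The true world, given by the natural numbers, is always plausible. In the *canonical process*, $D_n$ contains the sentences that have proofs of at most $n$ symbols in a fixed Hilbert-style system. Slowing this process down gives complete processes that are computable in time $\mathrm{poly}(n)$.

**Definition 1.2 (Market).** A *market* is a computable assignment of rational prices $P_n(\phi)\in[0,1]$ to days $n$ and sentences $\phi$. It *runs in time $T$* if some algorithm computes $P_n(\phi)$ to within $2^{-k}$ in $T(n)\cdot\mathrm{poly}(|\phi|+k)$ steps.

Allowing approximation ensures that our lower bounds do not just measure the length of the output.

**Definition 1.3 (Trader).** A *feature* on day $n$ is a straight-line program over rational constants and prices $P_i(\phi)$ with $i\le n$. Its operations are $+$, $\times$, $\max$ and $x\mapsto1/\max(1,x)$. A sequence of lists of sentences and features is *efficient* if the $n$th list is printed in time $\mathrm{poly}(n)$, and all gate values have magnitude at most $2^{\mathrm{poly}(n)}$ at all prices. A *trader* is an efficient sequence of lists of pairs $(\phi,\xi_\phi)$. Its payoff from day $n$ in world $W$ is
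$$\sum_\phi \xi_\phi\,\big(W(\phi)-P_n(\phi)\big).$$

The original definition has no magnitude bound, so repeated squaring can order $2^{2^n}$ shares. We add the bound so that trades can be evaluated in polynomial time. It makes our lower bounds stronger. Our upper bounds depend on it.

**Definition 1.4 (Logical inductor).** A trader's *wealth* on day $n$ in $W$ is the sum of its payoffs from days $1,\dots,n$. The trader *exploits* the market if its wealth, over all days and all worlds plausible on those days, is bounded below but not above. A *logical inductor* is a market that no trader exploits.

The following search problem turns out to capture the cost of logical induction. A *SAT gate* reads the encoding of a formula and outputs whether the formula is satisfiable.

**Definition 1.5 (SAT-Sperner).** An instance is a circuit with SAT gates that computes labels
$$c:\prod_{j=1}^d\{0,\dots,K_j\}\to\{0,1\}^d,\qquad K_j=2^{k_j}-1\ge1.$$
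We override the labels so that $c_j(x)=1$ when $x_j=0$, and $c_j(x)=0$ when $x_j=K_j$. A *solution* is a list of points, pairwise at $\ell_\infty$-distance at most 1, on which every $c_j$ takes both values.

A solution with at most $2d$ points always exists. Indeed, the multilinear interpolation of $2c-1$ has a zero by the Poincaré–Miranda theorem, and we can choose corners of a cell that contains it. Without SAT gates, this is essentially the $\mathsf{PPAD}$-complete problem StrongSperner (Deligkas et al., 2022).

A market is a single fixed sequence, so we compare it with fixed sequences of instances. A *polynomial-time sequence* $(I_n)$ is one in which $I_n$ is printed in time $\mathrm{poly}(n)$. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

**Theorem 1.6.**

1. There is an $\epsilon>0$ such that, if a logical inductor over the canonical process runs in time $T$, then $T(n)\ge2^{\epsilon n}$ for all large $n$. If $\mathsf P=\mathsf{NP}$, then time $2^{O(n)}$ is achievable.
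2. If a logical inductor over any complete process runs in time $T$, then every polynomial-time sequence of SAT-Sperner instances can be solved in time $T(n)\cdot\mathrm{poly}(n)$.
3. Over a complete polynomial-time process, a quasi-polynomial-time logical inductor exists if and only if every such sequence can be solved in quasi-polynomial time. This condition follows from $\mathsf P=\mathsf{NP}$ and implies $\mathsf{EXP}^{\mathsf{NP}}=\mathsf{EXP}$.

Enumerating all proofs of $n$ symbols takes time $2^{O(n)}$. By part 1, no inductor over the canonical process is more than polynomially faster than this enumeration. Parts 2 and 3 describe the cost that remains when deduction is cheap.

Section 3 proves the lower bounds and Section 4 proves the upper bounds. Section 5 treats inductors that read data.

## 2 Related Work

**Logical uncertainty.** Garrabrant et al. (2016) construct an inductor by giving traders budgets, combining them, and finding a fixed point of their total demand. Section 4 follows this plan. They also prove that rates of convergence on theorems cannot be computably bounded. That result concerns the number of days, whereas ours concern the work done on one day. Kosoy and Appel (2016) study a different, average-case notion of efficient estimation. To our knowledge, neither an exponential lower bound of our kind nor a characterization of the running time has been published.

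**Hardness of forecasting.** Oakes (1985) showed that a deterministic forecaster fails on outcomes defined from its own forecasts. Kakade and Foster (2004) obtain weak calibration from fixed points, and Hazan and Kakade (2012) show that doing so at a polynomial rate is $\mathsf{PPAD}$-hard. Fortnow and Vohra (2009) construct efficient tests that are hard to pass. Chen et al. (2008) prove hardness for a particular rule for pricing Boolean combinations of events. Our bounds assume no rate of convergence and no particular pricing rule.

**Accuracy, trust and self-reference.** Panigrahy and Sharan (2025) call a system *accurate* if it may abstain but never errs, and *trusted* if an observer assumes that it is accurate. Using the arguments of Gödel and Turing, they give a time-bounded self-referential instance that the observer solves and the system cannot solve quickly. Theorem 3.3 uses this argument with a trader as the observer. In our setting, accuracy has to be derived from the definition of the learner.

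**Tools from complexity theory.** Gutfreund, Shaltiel and Ta-Shma (2007) use self-reducibility to locate an error of a SAT algorithm, and Theorem 3.5 does something similar with prices. Its proof also uses Krentel's (1988) description of oracle computations by lexicographic maxima. Theorem 3.7 uses the sampling of nearby points from $\mathsf{PPAD}$-hardness proofs (Chen, Deng and Teng, 2009; Deligkas et al., 2022).

## 3 Technical Results

Throughout this section, $P$ is a logical inductor. For constants $\alpha\ne\beta$, in either order, define the feature
$$\rho(x;\alpha,\beta)=\min\Big(1,\max\Big(0,\frac{x-\alpha}{\beta-\alpha}\Big)\Big).$$
It equals 0 at $\alpha$ and 1 at $\beta$.

A *portfolio* is an expression $X=\xi_0+\sum_\phi\xi_\phi\phi$ whose coefficients are features. Its value $W(X)$ and price $P_n(X)$ are defined by linearity. The price is itself a feature, and buying one unit pays $W(X)-P_n(X)$. A *guard* is a feature with values in $[0,1]$. Unless stated otherwise, features are evaluated at the actual prices.

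### 3.1 Accuracy and trust

Let $X_{n,1},\dots,X_{n,J_n}$ be an efficient sequence of lists of portfolios, and put $\delta_n=1/(n^3J_n)$. We read a price of order $\delta_n$ as a claim that the portfolio does not pay off, and a higher price as abstention.

**Lemma 3.1 (Accuracy).** Suppose that $W(X_{n,j})\ge0$ in all worlds. Then for all large $n$ and all $j$, if $W(X_{n,j})\ge1$ in some world plausible on day $n$, then $P_n(X_{n,j})>6\delta_n$.

*Proof.* Consider the trader that buys $n\,\rho(P_n(X_{n,j});7\delta_n,6\delta_n)$ units of each $X_{n,j}$. It pays at most $7/n^2$ on day $n$, and what it buys has nonnegative value. So its wealth is always at least $-12$. If the conclusion fails on day $n$, its wealth is at least $n-12$ in a plausible world. Infinitely many failures would make it exploit the market. ∎

**Lemma 3.2 (Trust).** Let $g_{n,j}$ be efficient guards. Suppose that for all large $n$, whenever $g_{n,j}>0$, we have $W(X_{n,j})\le\delta_n$ in every world plausible on day $n$. Then for all large $n$, whenever $g_{n,j}=1$, we have $P_n(X_{n,j})<2\delta_n$.

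*Proof.* Fix a day after which the hypothesis holds. From then on, sell
$$(n/\delta_n)\,g_{n,j}\,\rho(P_n(X_{n,j});\delta_n,2\delta_n)$$
units of each $X_{n,j}$. Every sale has nonnegative payoff in all worlds plausible on that day or later. If the conclusion fails on day $n$, some sale pays at least $n$. This can happen only finitely often. ∎

The hypothesis of Lemma 3.2 has to hold only at the actual prices, and the trader does not have to verify it. We may therefore use Lemma 3.1 to establish it.

### 3.2 The canonical process

**Theorem 3.3.** There is an $\epsilon>0$ such that, if a logical inductor over the canonical process runs in time $T$, then $T(n)\ge2^{\epsilon n}$ for all large $n$.

*Proof.* We use the fact that short proofs, taken together, settle exponentially long computations. The following lemma is proved in Appendix A.1.

**Lemma 3.4.** For every language $U$ decidable in time $2^{O(|w|)}$, there are a constant $C$ and a polynomial-time map $w\mapsto\alpha_w$ with two properties. The sentence $\alpha_w$ is true if and only if $w\in U$. If $w\in U$, then $\alpha_w$ follows propositionally from the set $D_{C(|w|+1)}$ of the canonical process.

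Apply the lemma to
$$U=\{(e,n,1^r):\text{machine }e\text{ accepts }n\text{ within }2^r\text{ steps}\},$$
where $n$ is written in binary. The constant $C$ does not depend on the market. Put $r=\lfloor n/(3C)\rfloor$ and $\delta_n=n^{-3}$. By the recursion theorem, there is a machine $e$ that acts as follows on input $n$.

1. Form $w=(e,n,1^r)$ and the portfolio $X_n=1-\alpha_w$.
2. Run the pricing algorithm for at most $2^{r/2}$ steps, asking for $P_n(X_n)$ to within $\delta_n$.
3. Reject if it returns an estimate of at most $4\delta_n$. Otherwise accept.

For large $n$, this machine halts within $2^r$ steps, and $C(|w|+1)\le n$.

Suppose it rejects $n$. Then $P_n(X_n)\le5\delta_n$, while $X_n$ has value 1 in the true world. By Lemma 3.1, this happens only finitely often.

So the machine accepts all large $n$. By Lemma 3.4, $X_n$ then has value 0 in every world plausible on day $n$. Lemma 3.2, with constant guard 1, gives $P_n(X_n)<2\delta_n$ for all large $n$. Any estimate returned in step 2 would therefore cause rejection. Hence the pricing algorithm does not finish, and $T(n)\cdot\mathrm{poly}(n)\ge2^{r/2}$ for all large $n$. ∎

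### 3.3 Satisfiability

We next show that, over any deductive process, the prices answer adaptive SAT queries. There are two obstacles. A trader has to choose its sentences before it sees any prices, and its decisions have to be continuous in the prices. We use two published facts.

- **Independent sentences** (Mostowski, 1961; Kripke, 1962). There is a formula $\sigma(x)$ such that every assignment of truth values to $\sigma(1),\sigma(2),\dots$ is consistent with PA.
- **Small-bias sets** (Naor and Naor, 1993). In time $\mathrm{poly}(N,1/\eta)$, one can construct a multiset $\mathcal S$ of subsets of $[N]$ such that $\big|\mathbb E_{S\in\mathcal S}\prod_{h\in S}(1-2v_h)\big|\le\eta$ for every nonzero $v\in\{0,1\}^N$.

**Theorem 3.5.** Let $(C_n)$ be a polynomial-time sequence of circuits with SAT gates. Let $b_{n,1},\dots,b_{n,M_n}$ be efficient vectors of guards, with one coordinate for each input of $C_n$. Then there are efficient vectors of guards $\widehat C_{n,t}$ such that, for all large $n$ and all $t$, if $b_{n,t}$ is Boolean then $\widehat C_{n,t}=C_n(b_{n,t})$.

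*Proof.* We suppress $n$ and $t$. Let $r$ be the number of inputs of $C$.

**Reduction to a maximum.** Construct a formula $\varphi(u,x)$ with $u\in\{0,1\}^r$ and $x\in\{0,1\}^m$ as follows. The string $x$ begins with claimed values of the gates of $C$, in topological order. It continues with witnesses and auxiliary variables. The formula checks every ordinary gate, and it checks a witness for every SAT gate claimed to output 1.

The true gate values extend to a satisfying assignment. If the earlier claims are correct, no gate can be claimed higher than its true value. So the lexicographically largest $x^*$ satisfying $\varphi(u,\cdot)$ contains the true gate values, and in particular contains $C(u)$.

Call a Boolean prefix of $(u,x)$ *live* if it extends to a satisfying assignment, and *dead* otherwise.

**A portfolio for every prefix.** Substitute $\sigma(1),\dots,\sigma(r+m)$ for the variables of $\varphi$. Put $\delta=1/(n^3Mm)$, and let $\mathcal S$ have bias at most $\delta/2$ on $[r+m]$. Let $E_{S,l}$ be a polynomial-size Boolean combination stating that an even number of the $\sigma(h)$ with $h\in S\cap[l]$ hold. For $w\in[0,1]^l$, define
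$$X(w)=\frac\delta2+\mathbb E_{S\in\mathcal S}\Big[\prod_{h\in S\cap[l]}(1-2w_h)\cdot\big((\varphi\wedge E_{S,l})-(\varphi\wedge\neg E_{S,l})\big)\Big].$$
For a given length $l$, only the coefficients depend on $w$. This removes the first obstacle.

Suppose $w$ is Boolean, and a world gives the substituted sentences the values $v$. If $v$ satisfies $\varphi$ and extends $w$, then $X(w)$ has value $1+\delta/2$. Otherwise its value lies in $[0,\delta]$, by the bias bound. Every $v$ occurs in a model of PA, and hence in a plausible world. Therefore:

- if $w$ is live, $X(w)$ has value at least 1 in some plausible world;
- if $w$ is dead, $X(w)$ has value at most $\delta$ in every world.

Since $X(w)$ is multilinear in $w$, its value is also nonnegative for fractional $w$.

**Following the prices.** Define
$$u_h=\rho(b_h;\tfrac13,\tfrac23),\qquad \gamma_0=\min_h\max\big(\rho(b_h;\tfrac13,0),\ \rho(b_h;\tfrac23,1)\big),$$
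where an empty minimum is 1. For $i=1,\dots,m$, define
$$w^i=(u,a_1,\dots,a_{i-1},1),\qquad p_i=P_n(X(w^i))/\delta,\qquad a_i=\rho(p_i;3,4),$$
$$\gamma_i=\min\big(\gamma_{i-1},\ \max(\rho(p_i;3,2),\rho(p_i;4,5))\big).$$
These features are efficient. If $\gamma_i>0$, then $u,a_1,\dots,a_i$ are all Boolean. Applying Lemma 3.1 to all $Mm$ portfolios, we get, for large $n$,
$$\gamma_{i-1}>0\ \text{ and }\ p_i\le6\quad\Longrightarrow\quad w^i\text{ is dead}.\tag{1}$$

**Trusting the low prices.** Let $\hat\varphi$ be the continuous extension of $\varphi$ built from $\min$, $\max$ and $1-x$. Define the guards
$$g_i'=\min\big(\gamma_{i-1},\ \rho(p_i;6,5)\big),$$
$$g_i''=\min\big(\gamma_m,\ 1-\hat\varphi(u,a),\ a_i,\ 1-a_{i+1},\dots,1-a_m\big).$$

We claim that, for large $n$, the prefix $w^i$ is dead whenever either guard is positive. For $g_i'$ this is (1). Suppose $g_i''>0$. Then $(u,a)$ is Boolean and falsifies $\varphi$, and the last 1 of $a$ is at position $i$. For each $h>i$ we have $a_h=0$, so $p_h\le3$, and $w^h$ is dead by (1). Every full extension of $w^i$ either equals $(u,a)$ or extends one of these $w^h$. This proves the claim.

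Lemma 3.2, with guards $\max(g_i',g_i'')$, now gives, for large $n$,
$$g_i'=1\ \text{ or }\ g_i''=1\quad\Longrightarrow\quad p_i<2.\tag{2}$$

**Correctness.** Suppose $b$ is Boolean, so that $u=b$ and $\gamma_0=1$. If $\gamma_{i-1}=1$, then either $p_i>5$, or $g_i'=1$ and $p_i<2$ by (2). In both cases $\gamma_i=1$. By induction $\gamma_m=1$, so $a$ is Boolean. This removes the second obstacle.

If $x$ is lexicographically larger than $a$, then $(u,x)$ extends some $w^h$ with $a_h=0$. That prefix is dead by (1). Hence $x^*\le a$.

Suppose $x^*<a$. Then $a$ is nonzero and $\varphi(u,a)$ is false. Let $i$ be the position of the last 1 of $a$. Then $g_i''=1$, so (2) gives $a_i=0$, a contradiction. Thus $a=x^*$. We take $\widehat C$ to be the coordinates of $a$ that belong to the output gates. ∎

When $C_n$ has no inputs, the proof gives a simple decoder. For large $n$, each $p_i$ is below 2 or above 5. The coefficients of the sentences in $X(w^i)$ have total magnitude at most 2. So prices accurate to $\delta/2$ determine $a_1,\dots,a_m$ in turn, and $C_n$ is evaluated in time $T(n)\cdot\mathrm{poly}(n)$.

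**Corollary 3.6.** Suppose a logical inductor over some deductive process runs in time $T$. Let $L$ be decidable in time $2^{O(m)}$ with a SAT oracle, where $m$ is the input length. Then for every rational $\eta>0$, $L$ is decidable without an oracle in time $2^{O(m)}\,T(2^{\lceil\eta m\rceil})$. In particular, if $T$ is quasi-polynomial then $\mathsf{EXP}^{\mathsf{NP}}=\mathsf{EXP}$.

*Proof.* Let $C_n$ have no inputs and output the truth table of $L$ on all strings of length at most $(\log_2n)/\eta$. This is a polynomial-time sequence. Run the decoder on day $n=2^{\lceil\eta m\rceil}$, and hardwire the finitely many exceptions. If $T$ is quasi-polynomial, this puts every such $L$ in $\mathsf{EXP}$, and the last claim follows by padding. ∎

Even $T(n)=2^{n^{O(1)}}$ would put every language in $\mathsf{NE}$ in time $2^{2^{\eta m}}$ for every $\eta>0$. Exhaustive search gives only $2^{2^{O(m)}}$.

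### 3.4 Fixed points

**Theorem 3.7.** If a logical inductor over a complete process runs in time $T$, then every polynomial-time sequence $(I_n)$ of SAT-Sperner instances can be solved in time $T(n)\cdot\mathrm{poly}(n)$.

*Proof.* We use sentences about the market's own prices. These may be settled very late, so we need a version of Lemma 3.2 that can wait. It is a form of the affine provability induction of Garrabrant et al., and we prove it in Appendix A.2.

**Lemma 3.8.** Let the process be complete. Let $X_{n,j}$ be efficient portfolios, each of the form $\chi$ or $1-\chi$ for a sentence $\chi$ that PA proves or refutes. Let $g_{n,j}$ be efficient guards. Suppose that for all large $n$, whenever $g_{n,j}>0$, the true value of $X_{n,j}$ is 1. Then for all large $n$, whenever $g_{n,j}=1$, we have $P_n(X_{n,j})>2/3$.

Let $I_n$ have dimension $d$ and labels $c$, and put $M=4d+2$. For sentences $\chi_1,\dots,\chi_d$, define
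$$y_j=K_j\,\rho(P_n(\chi_j);\tfrac13,\tfrac23),\qquad x^t_j=\lfloor y_j+t/M\rfloor\quad(0\le t<M),\qquad N_j=\sum_tc_j(x^t).$$

We take $\chi_j$ to be the sentence "program $e$ outputs 1 on $(n,j)$". The program $e$, obtained from the recursion theorem, computes these prices exactly, evaluates the labels by brute force, and outputs whether $N_j\ge2d+1$. It always halts, so PA proves or refutes each $\chi_j$. The sentences can be printed in polynomial time, however slow $e$ is.

Put $\eta=1/(3M)$. Call $t$ *clean* if every $y_j+t/M$ is at distance more than $\eta$ from the integers. Each coordinate rules out at most one $t$, so at most $d$ indices are not clean.

Efficient guards can compute the binary digits of $x^t_j$ for clean $t$. Start with $z=y_j+t/M$. For $i=k_j-1,\dots,0$, output the digit $\beta=\rho(z;2^i-\eta,2^i)$ and replace $z$ by $z-2^i\beta$.

Theorem 3.5 then gives guards $\hat c_{t,j}$ that equal $c_j(x^t)$ for all clean $t$, once $n$ is large. So $V_j=\sum_t\hat c_{t,j}$ satisfies $|V_j-N_j|\le d$. Give $\chi_j$ the guard $\rho(V_j;3d+1,3d+2)$, and give $1-\chi_j$ the guard $\rho(V_j;d+1,d)$. If the first guard is positive, then $N_j>2d+1$. If the second is positive, then $N_j<2d+1$. Hence Lemma 3.8 applies. For large $n$, it excludes both of the following cases.

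- Suppose $c_j(x^t)=1$ for all clean $t$. Then $V_j\ge3d+2$, so $P_n(\chi_j)>2/3$. This forces $x_j^t=K_j$ for all $t$, where the label is 0.
- Suppose $c_j(x^t)=0$ for all clean $t$. Then $V_j\le d$, so $P_n(\chi_j)<1/3$. This forces $x_j^t=0$ for all $t$, where the label is 1.

So every $c_j$ takes both values on the clean points. Compute $\tilde y_j\in[0,K_j]$ within $\eta$ of $y_j$, and output the $M$ points $(\lfloor\tilde y_j+t/M\rfloor)_j$. They are pairwise within distance 1, and they include all the clean points. Hardwiring the finitely many small $n$ completes the proof. ∎

## 4 A Matching Construction

We now show that solving SAT-Sperner is also sufficient. Suppose $D_1,\dots,D_n$ can be computed in time $s(n)$. Fix a nondecreasing, time-constructible function $t(n)\ge n$ that eventually exceeds every polynomial.

**Theorem 4.1.** There is a procedure that takes days $a<b$ and rational prices through day $a$, and prints a SAT-Sperner instance. Its running time is polynomial in $t(b)$, $s(b)$ and the length of the given prices. Any solution yields prices for days $a+1,\dots,b$, of total length $\mathrm{poly}(t(b))$. Every computable market obtained by applying the procedure to consecutive blocks of days is a logical inductor.

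*Proof.* **Accounts.** Efficiently list programs $e_1,e_2,\dots$ so that each program occurs infinitely often. On day $n\ge k$, account $k$ runs $e_k$ on $1^n$ for $t(n)$ steps. If this prints a valid trade, truncate each gate to $[-2^{t(n)},2^{t(n)}]$ and multiply the quantities by $2^{-t(k)}$. Write $Y_{k,n}(W)$ for the resulting payoff. In all other cases, including $n<k$, put $Y_{k,n}=0$.

Starting from $H_{k,0}=0$, define
$$\lambda_{k,n}=\rho\Big(\min_{W\text{ plausible on day }n}\big(H_{k,n-1}(W)+Y_{k,n}(W)\big);\,-1,-\tfrac12\Big),$$
$$H_{k,n}=H_{k,n-1}+\lambda_{k,n}Y_{k,n}.$$
By induction, $H_{k,n}\ge-1$ in every world plausible on day $n$. Indeed, if $\lambda_{k,n}>0$, then $H_{k,n}$ is a convex combination of two quantities that are at least $-1$ there.

Let $Z_{n,\phi}$ be the quantity of $\phi$ bought in the combined trade $\sum_{k\le n}2^{-k}\lambda_{k,n}Y_{k,n}$. A sentence that no account trades on a given day gets price 0 on that day.

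**Lemma 4.2.** A computable market is a logical inductor if, for all $n$ and $W$,
$$\sum_\phi Z_{n,\phi}\big(W(\phi)-P_n(\phi)\big)\le2^{-n}.\tag{3}$$

*Proof.* Summing (3) over days gives $\sum_k2^{-k}H_{k,n}(W)\le1$. In a plausible world every account is at least $-1$, so $H_{k,n}(W)\le2^{k+1}$.

Consider a trader whose wealth $G_n(W)$ is at least $-B$ in plausible worlds. Choose a large $k$ for which $e_k$ is its program. From day $k$ on, neither the clock nor the truncation affects it. Also $B+\max_W|G_{k-1}(W)|\le2^{t(k)-1}$, because its trades have magnitude $2^{\mathrm{poly}(k)}$. By induction on $n\ge k$, we get $\lambda_{k,n}=1$ and
$$H_{k,n}=2^{-t(k)}(G_n-G_{k-1}),$$
since the right side is at least $-1/2$ in plausible worlds. So $G_n$ is bounded above in plausible worlds, and the trader does not exploit the market. ∎

**Evaluating demand.** The traded sentences do not depend on prices. Let $p\in[0,1]^d$ list their prices on days $a+1,\dots,b$, adding a dummy coordinate if the list is empty.

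The demands $Z_{n,\phi}(p)$ are computed by a straight-line program with one extra kind of gate. This gate takes the coefficients of a portfolio and returns its minimum value over plausible worlds. It is 1-Lipschitz in the $\ell_1$ norm. On rounded inputs, it can be evaluated by binary search with a SAT oracle.

For some $q=\mathrm{poly}(t(b))$, the program has at most $q$ wires and all its values are bounded by $R=2^q$. Each gate is $2^{O(q)}$-Lipschitz on inputs bounded by $2R$. So the demands are $\Lambda$-Lipschitz in $p$ for the $\ell_\infty$ norm, with $\Lambda=2^{O(q^2)}$. Rounding every gate to $O(q^2)+h$ bits computes them to within $2^{-h}$.

**The instance.** Put $\theta=2^{-b}/d$. Choose $K=2^\kappa-1$, with $\kappa=\mathrm{poly}(t(b))$, such that $\Lambda/K\le\theta/2$ and $R/K\le\theta$. At a grid point $x\in\{0,\dots,K\}^d$, estimate $Z_{n,\phi}(x/K)$ to within $\theta/2$. Give coordinate $(n,\phi)$ the label 1 exactly when the estimate is positive, subject to the boundary rule. A circuit with SAT gates for these labels can be printed in the stated time.

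Take any point $x$ of a solution, and use the prices $p=x/K$. We bound each term of (3).

- If $|Z_{n,\phi}(p)|\le\theta$, the term is at most $\theta$.
- If $Z_{n,\phi}(p)>\theta$, the estimate is positive at every point of the solution. The label 0 must then come from the upper boundary. So $P_n(\phi)\ge1-1/K$, and the term is at most $R/K\le\theta$.
- If $Z_{n,\phi}(p)<-\theta$, then by symmetry $P_n(\phi)\le1/K$, and the term is at most $\theta$.

Each day's sum is at most $d\theta=2^{-b}$, so (3) holds throughout the block. Later blocks do not change these demands. ∎

If $\mathsf P=\mathsf{NP}$, then SAT-Sperner is solvable in polynomial time, because its solutions are short and can be checked in polynomial time. Blocks of one day then give an inductor that runs in time $\mathrm{poly}(t(n)+s(n))$. For the canonical process, with $t$ quasi-polynomial, this is $2^{O(n)}$. This completes part 1 of Theorem 1.6.

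Part 3 follows from Theorem 3.7, Corollary 3.6 and the next theorem.

**Theorem 4.3.** Suppose every polynomial-time sequence of SAT-Sperner instances can be solved in quasi-polynomial time. Then every polynomial-time deductive process has a quasi-polynomial-time logical inductor.

This is not immediate from Theorem 4.1. Each instance depends on earlier solutions, so the instances need not form a polynomial-time sequence. The proof, in Appendix A.3, uses rapidly growing blocks.

## 5 Impossibility Result for Inductors That Read Data

In most learning problems, observations arrive from outside the learner. Our argument then gives hardness in the usual worst-case sense.

**Definition 5.1 (Inductor with data).** A *stream* is a computable sequence of strings $o_n$ with $|o_n|\le n$. On day $n$, both the pricing algorithm and the traders receive $o_1,\dots,o_n$. An *inductor with data* is a single algorithm whose market is exploited on no stream. Its running time is measured in the worst case over streams.

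**Theorem 5.2.** If an inductor with data runs in time $T$, then SAT is decidable in time $T(n)\cdot\mathrm{poly}(n)$. Over a polynomial-time deductive process, a quasi-polynomial-time inductor with data exists if and only if SAT is decidable in quasi-polynomial time.

*Proof.* Let $C_n$ be a single SAT gate applied to $o_n$. Traders can print this circuit, so the proof of Theorem 3.5 applies. On every stream, the decoder therefore decides whether $o_n$ is satisfiable for all large $n$.

We now use the locking argument of Blum and Blum (1975). Suppose every finite history can be extended, by empty strings followed by one more string, so that the decoder errs on the last day. Such an extension can be found by exhaustive search. Repeating the search produces a computable stream with infinitely many errors, which is impossible.

So some history $o_1,\dots,o_h$ has no such extension. Hardwire it. Given a formula of length $n>h$, pad the history with empty strings, present the formula on day $n$, and run the decoder. This proves the first claim.

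Conversely, suppose SAT is decidable in quasi-polynomial time. Then solutions of SAT-Sperner can be checked in quasi-polynomial time. A second use of the SAT algorithm finds one in quasi-polynomial time. Apply Theorem 4.1 with blocks of one day and quasi-polynomial $t$, giving the stream to the programs $e_k$. ∎

## 6 Discussion

Requiring only that polynomial-time traders fail already forces a learner to answer SAT queries and to find fixed points. We close with three remarks on the scope of these results.

- *Source of the hardness:* Theorem 3.3 and Corollary 3.6 use polynomially large stakes, and they read only $O(\log n)$ bits of each price. They depend on the definition counting a bet as safe whenever it is in fact safe, even if checking this is hard. A criterion that asked traders to certify their bets would not be covered by these proofs.

- *Unrestricted arithmetic:* All our lower bounds hold for the original definition. The matching construction, and with it the optimality and equivalence statements, uses the magnitude bound of Definition 1.3. We do not characterize the running time without that bound.

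- *Rates of convergence:* The lower bounds hold however slowly the inductor converges, so slower convergence cannot make it faster than they allow. We do not study how much additional computation can speed up convergence.

## References

- L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.
- A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *JACM*, 1981.
- X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009.
- Y. Chen, L. Fortnow, N. Lambert, D. Pennock and J. Wortman. Complexity of combinatorial market makers. *EC*, 2008.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.
- L. Fortnow and R. Vohra. The complexity of forecast testing. *Econometrica*, 2009.
- S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor. Logical induction. arXiv:1609.03543, 2016.
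- D. Gutfreund, R. Shaltiel and A. Ta-Shma. If NP languages are hard on the worst-case, then it is easy to find their hard instances. *Computational Complexity*, 2007.
- E. Hazan and S. Kakade. (Weak) calibration is computationally hard. *COLT*, 2012.
- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- V. Kosoy and A. Appel. Optimal polynomial-time estimators: A Bayesian notion of approximation algorithm. arXiv:1608.04112, 2016.
- M. Krentel. The complexity of optimization problems. *JCSS*, 1988.
- S. Kripke. "Flexible" predicates of formal number theory. *Proceedings of the AMS*, 1962.
- A. Mostowski. A generalization of the incompleteness theorem. *Fundamenta Mathematicae*, 1961.
- J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 1993.
- D. Oakes. Self-calibrating priors do not exist. *JASA*, 1985.
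- R. Panigrahy and V. Sharan. Limitations on accurate, trusted, human-level reasoning. arXiv, 2025.

## A Additional Proofs

### A.1 Proof of Lemma 3.4

Every language decidable in time $2^{O(|w|)}$ is accepted by an alternating Turing machine that uses space $O(|w|+1)$ (Chandra, Kozen and Stockmeyer, 1981). We may assume that the machine has one tape and that each configuration has at most two successors. View the tape as two stacks with bottom markers, over the symbols $1,\dots,B-1$. A step reads the two top symbols and replaces each by a string of bounded length.

Represent stacks by closed terms. The empty stack is $0$. Pushing $a$ onto the stack with term $x$ gives the term $(B\cdot x+a)$, where $B$ and $a$ are fixed numerals. The length of a term is linear in the height of its stack.

For each state $q$, let $A_q(x,y)$ be the usual arithmetic formula stating that the configuration with state $q$ and stacks $x,y$ has a finite accepting computation tree. Let $\alpha_w$ be its instance at the initial configuration. This sentence is computable in polynomial time, and it is true exactly when $w\in U$.

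PA proves that accepting trees can be combined according to the machine's rules. For a universal state and a pair of top symbols, this gives a theorem
$$\forall x\forall y\ \big(A_{q'}(\tau_1',\tau_2')\wedge A_{q''}(\tau_1'',\tau_2'')\to A_q(\tau_1,\tau_2)\big),$$
where each term is obtained from $x$ or $y$ by a bounded number of pushes. Existential states give similar theorems with one premise, and accepting states give theorems with none.

There are finitely many of these theorems, and we fix a proof of each. Substituting closed terms of length $O(|w|+1)$ for $x$ and $y$ takes two instantiation axioms and two uses of modus ponens. So every instance needed in an accepting tree for $w$ has a proof of $O(|w|+1)$ symbols.

Each stack is represented by exactly one term. Hence the premises of the instance at a node of the tree are syntactically identical to the conclusions at its children. By induction up the tree, these instances propositionally imply $\alpha_w$. ∎

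### A.2 Proof of Lemma 3.8

From a day after which the hypothesis holds, put
$$h_{n,j}=g_{n,j}\,\rho(P_n(X_{n,j});\tfrac34,\tfrac23),$$
and put $h_{n,j}=0$ on earlier days. Let $h'_{n,j}=h_{n,j}/\max(1,\sum_ih_{n,i})$ and $w_n=\sum_jh'_{n,j}\in[0,1]$. If the conclusion fails on a large day $n$, then $w_n=1$.

Say that day $i$ is *cleared by day $n$* if a fixed search, run for $n$ steps, finds an $m\le n$ such that $D_m$ propositionally decides all the sentences of day $i$. This can be checked in polynomial time. By completeness, every day is eventually cleared and stays cleared.

On day $n$, buy $f_nh'_{n,j}$ units of each $X_{n,j}$, where
$$f_n=1-\sum_{i<n,\ i\text{ not cleared by day }n}f_iw_i.$$
By induction, at all prices, $f_n\in[0,1]$ and the total quantity held from uncleared days is at most 1. So this trader is efficient.

In a plausible world, a cleared day $i$ pays at least $f_iw_i/4$, and any other day pays at least $-f_iw_i$. The wealth on day $n$ is therefore at least
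$$\tfrac14\sum_{i\le n}f_iw_i-\tfrac54.$$
Since the trader does not exploit the market, $\sum_if_iw_i$ converges. Every day is eventually cleared, so $f_n\to1$. Hence $w_n\to0$, and the conclusion fails only finitely often. ∎

### A.3 Proof of Theorem 4.3

The product of several SAT-Sperner instances is an instance, and its solutions project to solutions of the factors. Let $U_m$ be the product of one trivial instance and all instances printed within $m$ steps by programs $e\le m$ on inputs $j\le m$. This is a polynomial-time sequence. By hypothesis, it can be solved in time $2^{O((\log m)^c)}$ for some integer $c\ge1$.

Define $\mathrm{Solve}(e,j)$ as follows. Run $e$ on $j$, and let $m$ be the maximum of $e$, $j$ and the running time. Solve $U_m$, and project the solution to the instance that $e$ printed.

Take $t(n)=2^{\lceil\log_2(n+1)\rceil^2}$. Put $n_0=0$, and for $j\ge1$ put
$$\ell_j=2^{(c+1)^j},\qquad n_j=2^{\ell_j}.$$
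By the recursion theorem, there is a program $e$ that acts as follows on input $j\ge1$. It calls $\mathrm{Solve}(e,i)$ for $1\le i<j$ to obtain the prices through day $n_{j-1}$. It then prints the instance of Theorem 4.1 for days $n_{j-1}+1,\dots,n_j$. By induction on $j$, all these calls halt. The resulting market is computable, so it is a logical inductor.

It remains to bound the time. Let $m_j$ be the maximum of $4$, $e$, $j$ and the running times of $e$ on $1,\dots,j$. Theorem 4.1 gives
$$\log m_j=O\big(\ell_j^2+(\log m_{j-1})^c\big).$$
So $v_j=\log\log m_j$ satisfies $v_j\le c\,v_{j-1}+O((c+1)^j)$, which gives $v_j=O((c+1)^j)$. Thus $\log m_j\le\ell_{j-1}^{O(1)}$ for $j\ge2$.

A day $n$ in block $j\ge2$ has $\log_2n>\ell_{j-1}$. Its prices are obtained from $\mathrm{Solve}(e,j)$ in time $2^{O((\log m_j)^c)}=2^{(\log n)^{O(1)}}$. ∎
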